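\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,natbib}

\newcommand{\smid}{\mathbin{;}}
\renewcommand{\phi}{\varphi}
\newcommand{\tree}{\mathcal T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Learning on strings with one extra bit per position:\\ a hierarchy of iterated logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypotheses definable in monadic second-order logic (MSO) cannot be learned in sublinear time by local access to a string, but they can once a tree-shaped index has been built. We ask what is possible if the pre-processing may only write one bit next to each letter. We prove that every MSO formula is then learnable by inspecting $O(\log\log n)$ positions around each training example, where $n$ is the length of the string, and that this bound is optimal. Below it there is an infinite hierarchy: for every $j\ge2$ we give a first-order formula with one parameter for which the distance a learner has to explore is $\Theta(\log^{(j)}n)$, the $j$-fold iterated logarithm.
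\end{abstract}

\section{Introduction}

In the learning framework of \citet{GT04}, the data form a background structure $B$, and a hypothesis consists of a formula $\phi(\bar x\smid\bar y)$ and a tuple $\bar v$ of \emph{parameters} from $B$. It classifies a tuple $\bar u$ as positive if $B\models\phi(\bar u\smid\bar v)$. A learner receives a training set $T$ of tuples classified by an unknown hypothesis, and it must return a hypothesis of bounded complexity that agrees with $T$. Since $B$ may be huge, the learner should look at little of it.

\citet{GLR17} studied this problem for strings and monadic second-order logic MSO. Their learners have \emph{local access}: they start at the positions occurring in $T$ and move to neighboring positions. On a plain string of length $n$, such a learner may need linear time, even for a unary first-order formula. A linear time pre-processing removes the dependence on $n$. Its result is a factorization tree, a pointer structure with $O(n\log n)$ bits through which the learner can reach distant parts of the string.

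In their Section~5, the authors remark that their own hard formula does not need the tree. It becomes easy as soon as a little information is written next to each letter. This raises the question of how far such \emph{annotations} go. Suppose that the pre-processing adds a single bit to each position, and that the learner still moves only along the string. Does every formula become learnable? If so, how far from the examples does the learner have to walk? We call this distance its \emph{radius}.

\subsection{Our Results}

One bit per position always suffices. Every MSO formula has an annotation, computable in linear time, that allows learning with radius $O(\log\log n)$, and with constant radius if the formula is unary (Theorem~\ref{thm:general}). As usual in model learning, the learner may change the formula.

Our main result is that \emph{for every $j\ge2$ there is a first-order formula whose optimal radius is $\Theta(\log^{(j)}n)$} (Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:general}). These formulas have quantifier rank one and a single parameter. The formula for $j=2$ is binary, so the general upper bound is tight from arity two on. For $j\ge3$ the arity is $3j-6$. In particular, a ternary formula has optimal radius $\Theta(\log\log\log n)$. The lower bounds hold for arbitrary, even uncomputable, annotations and for training sets of constant size. The upper bounds are attained by efficient algorithms.

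The formulas involve no arithmetic. They only speak about the largest letter between two positions. The iterated logarithms arise because the learner knows \emph{where} its examples are. Each letter of the alphabet divides the string into blocks, and each such division allows us to replace positions by the logarithms of their distances to a block boundary. A Ramsey argument shows that each division saves at most one logarithm.

\subsection{Related Work}

The results of \citet{GLR17} were extended to trees by \citet{GR19} and, without the requirement of sublinear time, to bounded clique-width by \citet{BGR25}. Neither paper considers annotations. The closest result on labels is due to \citet{CV03}, who evaluate MSO queries from vertex labels with $O(\log n)$ bits. Spreading such labels over the string gives radius $O(\log n)$, which we improve exponentially. An additive term $\Theta(\log\log n)$ is known from unique labels for connectivity in forests \citep{ABR05}. Our general upper bound builds on the evaluation of infixes in factorization trees \citep[see][]{Boj09}, and its unary case is close in spirit to the definable labelings of \citet{Col07}.

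In distributed computing, \citet{Bal25} study local algorithms with one bit of advice per node, and \citet{BFZ25} find a gap between $O(1)$ and $\Theta(\log\log n)$ for the size of local certificates on paths. In our setting the same range contains infinitely many tight bounds. We know of no earlier hierarchy of this kind for MSO on strings.

Three techniques are borrowed. Iterating the most significant differing bit is the idea behind the stepping-up lemma \citep{EHR65} and the color reduction of \citet{CV86}. Lemma~\ref{lem:step} starts with the argument of \citet{ER52}. Lemma~\ref{lem:partial} is due to \citet{AHHM21}.

\section{Preliminaries}

A string $B$ of length $n$ is a structure with universe $[n]=\{1,\dots,n\}$, the order $<$, and a unary predicate for each letter. The letter at position $u$ is $B[u]$. The \emph{arity} of $\phi(\bar x\smid\bar y)$ is $k=|\bar x|$. A training set $T\subseteq[n]^k\times\{0,1\}$ is \emph{$\phi$-consistent} if it agrees with $\phi(\bar x\smid\bar v)$ for some $\bar v$. Logarithms are binary, and hidden constants may depend on the formula and the learner.

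An \emph{annotation learner} for $\phi$ has two parts. The \emph{annotation} assigns a bit to each position of $B$, depending on all of $B$ but not on $T$. The \emph{learning algorithm} is deterministic. It receives $n$ and a $\phi$-consistent training set $T$, and it reads letters and bits by local access. It returns an MSO hypothesis over $B$ that agrees with $T$ and whose quantifier rank and number of parameters are bounded by constants. The hypothesis cannot refer to the annotation. The \emph{radius} of a run is the largest distance from a position read to the nearest position occurring in $T$. It is a lower bound for the learning time.

Thus we consider formula learners in the sense of \citet{GLR17}. A learner that had to keep $\phi$ could need radius $\Omega(\log n)$ just to name the only position carrying a certain letter. Running times refer to a word RAM with words of $O(\log n)$ bits. The learner may calculate with positions as numbers, but it cannot jump to a calculated position.

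For integers $a,b\ge0$, let $\delta(a,b)$ be the least $h\ge0$ with $\lfloor a/2^h\rfloor=\lfloor b/2^h\rfloor$. It can be computed in constant time \citep{FW93}. For $a\le b\le c\le d$ we have:
\begin{itemize}\itemsep0pt
\item[(D1)] $\delta(a,c)=\max\{\delta(a,b),\delta(b,c)\}$.
\item[(D2)] If $a<c$, then $\delta(a,b)\ne\delta(b,c)$.
\item[(D3)] If $a<d$ and $\delta(a,b)=\delta(c,d)$, then $\delta(b,c)>\delta(a,b)$.
\end{itemize}
Property (D1) is immediate, and we use it without mention. For (D2), let $h=\delta(a,c)$. Then $\lfloor a/2^{h-1}\rfloor$ and $\lfloor c/2^{h-1}\rfloor$ are consecutive, and $\lfloor b/2^{h-1}\rfloor$ equals one of them. If (D3) failed, then $\delta(b,d)=\delta(a,b)$, contradicting (D2).

We now define the formulas of the hierarchy. Their letters are nonnegative integers. For positions $u<v$ let $\mu(u,v)=\max\{B[z]\mid u<z\le v\}$. A \emph{pattern} is a sequence $\pi=(\pi_0,\dots,\pi_{s-1})$ of positive integers. Its alphabet consists of the integers from $0$ to its largest entry. A tuple $u_0<\dots<u_s$ has \emph{kind} $\beta\in\{0,1\}$ with respect to $\pi$ if for all $i<s$
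\[
\mu(u_i,u_{i+1})=\begin{cases}0&\text{if }i\equiv\beta\pmod 2,\\ \pi_i&\text{otherwise.}\end{cases}
\]
Let $\pi^1=(1)$, and for $m\ge2$ let
\[
\pi^m=(m,m-1,\dots,2,1,\dots,1)\qquad\text{of length }3m-4.
\]
Having kind $\beta$ with respect to $\pi^m$ is expressed by a first-order formula $\alpha_\beta(x_0,\dots,x_s)$ of quantifier rank one. We put
\[
\phi_m(\bar x\smid y)=\bigl(\alpha_0(\bar x)\wedge x_0\le y\bigr)\vee\bigl(\alpha_1(\bar x)\wedge x_0>y\bigr).
\]

\begin{example}
We have $\pi^2=(2,1)$. A triple has kind $0$ if its first gap contains only zeros and the largest letter in its second gap is $1$. It has kind $1$ if its first gap contains a $2$ and its second gap contains only zeros. The formula $\phi_2$ selects the triples of kind $0$ that start at or before $y$ and the triples of kind $1$ that start after $y$. Its optimal radius turns out to be $\Theta(\log\log\log n)$.
\end{example}

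\section{Lower Bounds on the Radius}

\begin{theorem}\label{thm:lower}
Let $m\ge1$. For every annotation learner for $\phi_m$ there is a constant $t$ such that its worst-case radius on strings of length $n$ and training sets of size $t$ is $\Omega(\log^{(m+1)}n)$.
\end{theorem}

We first bound the number of labels needed to determine the kind of a single tuple. Afterwards we show that a learner cannot avoid this task.

Fix a pattern $\pi$ for $k$-tuples, and let $W\ge2$. An \emph{$(n,W)$-decoder} is a function $D$ that assigns a bit $D(\bar u,\omega)$ to every increasing $\bar u\in[n]^k$ and every $\omega\in[W]^k$. We call $D(\bar u,\cdot)$ the \emph{table} of $\bar u$. There are $C=2^{W^k}$ possible tables. A string of length $n$ over the alphabet of $\pi$ \emph{defeats} $D$ if for every labeling $\lambda\colon[n]\to[W]$ it has a tuple $\bar u$ of some kind $\beta$ with $D(\bar u,\lambda(\bar u))\ne\beta$. Let $R_\pi(W)$ be the least $n$ such that every $(n,W)$-decoder is defeated by some string.

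The standard hypergraph Ramsey argument would cost one exponential for each entry of $\pi$. Our bounds are tight because all entries equal to $1$ together cost only one.

\begin{lemma}\label{lem:base}
If $\pi=(1,\dots,1)$ has fixed length $r\ge1$, then $\log R_\pi(W)\le W^{O(1)}$.
\end{lemma}

\begin{proof}
Given a decoder, we construct increasing $(r+1)$-tuples, called \emph{gadgets}, that span pairwise disjoint intervals. The string has a $1$ at the first position of each gadget and zeros elsewhere. For two gadget positions, $\mu$ is then $0$ if they belong to the same gadget and $1$ otherwise. For every labeling, we shall assemble tuples of both kinds from pieces of gadgets in such a way that their tables and labels coincide.

A \emph{$j$-forest} is an ordered forest whose nodes are positions, whose postorder is the order of the positions, and in which each path from a leaf to a root has $j$ nodes. Such a path is an increasing $j$-tuple, called a \emph{branch}. Leaves have height $0$. The \emph{width} at height $i$ is the least size of a family of siblings of height $i$, where the roots count as siblings.

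Let $V=W^{r+1}$ and $\Delta=(V+1)^r$. For $i=r-1,\dots,0$ define
\[
A_{i+1}=(r+1)M_{i+1}\cdots M_{r-1},\qquad M_i=(4CA_{i+1})^{\Delta+1},
\]
where $A_r=r+1$. Then $\log M_0\le W^{O(1)}$. Consider an $(M_0,W)$-decoder.

The procedure $\mathrm{Build}(F,j,\bar d)$ takes a $j$-forest $F$, where $1\le j\le r$, and counters $\bar d=(d_1,\dots,d_r)\in\{0,\dots,V\}^r$. It has three steps.
\begin{enumerate}
\item \emph{Grow.} Take an abstract tree with nodes of heights $j,\dots,r$ in which the nodes of height $i+1$ have $M_i$ children, for $j\le i<r$. It has at most $A_j$ nodes. If $F$ has $w$ roots, form $A_j$ consecutive batches of $\lfloor w/A_j\rfloor$ roots, and assign batches to the abstract nodes in postorder. Place each abstract node at the last root of its batch. A node of height $j$ receives the other trees of its batch as subtrees. Discard all remaining nodes. The result is an $(r+1)$-forest with one root, and the first $j$ entries of each of its branches form a branch of $F$.
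\item \emph{Thin.} Color each leaf by the table of its branch. Going upwards, keep in each family of siblings those with the most frequent color, and give this color to the parent. All branches of the remaining tree have the same table.
\item \emph{Recurse.} The rightmost branch $g=(z_0,\dots,z_r)$ becomes a gadget. Denote the tree by $\tree(g)$ and the counters by $\bar d(g)$. For $1\le i\le r$, let $F_i(g)$ be the $i$-forest formed by the left siblings of $z_{i-1}$ and their descendants. If $d_i>0$, call
\[
\mathrm{Build}\bigl(F_i(g),\,i,\,(d_1,\dots,d_{i-1},d_i-1,V,\dots,V)\bigr),
\]
and denote the gadget of this call by $g^{(i)}$.
\end{enumerate}
We start with the $1$-forest on $[M_0]$ and the counters $(V,\dots,V)$. The counters decrease lexicographically, so at most $\Delta$ calls are nested. The width at height $i<r$ is $M_i$ when that height is created. As long as it is at least $4CA_{i+1}$, the three steps divide it by at most $2A_{i+1}$, $C$ and $2$, respectively. Hence it never falls below $4CA_{i+1}$, and the construction is well defined. As sets of positions, $F_r(g)<\dots<F_1(g)<g$. Each call stays inside its forest, so the gadgets span disjoint intervals.

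Let $G_i(g)$ be the set of gadgets reachable from $g$ by zero or more steps $g'\mapsto g'^{(l)}$ with $l\ge i$. By Step~1 and induction on the number of steps, for $g'\in G_i(g^{(i)})$ the first $i$ entries of every branch of $\tree(g')$ form a branch of $F_i(g)$. Therefore:
\begin{itemize}
\item[$(*)$] If $g=(z_0,\dots,z_r)$ and $g'\in G_i(g^{(i)})$, then the first $i$ entries of any branch of $\tree(g')$, followed by $z_i,\dots,z_r$, form a branch of $\tree(g)$.
\end{itemize}
Now fix a labeling $\lambda$, and call $\lambda(g)$ the \emph{signature} of $g$. There are at most $V$ signatures.

\medskip\noindent
\textit{Claim:} There are nonempty sets of gadgets $E_0\supseteq\dots\supseteq E_r$ such that for $i\ge1$ every $g\in E_i$ has a partner $g'\in E_{i-1}\cap G_i(g^{(i)})$ with the same signature.

\smallskip\noindent
\textit{Proof:} We choose gadgets $g_i$ with $d_l(g_i)=V$ for all $l>i$, and put $E_i=G_{i+1}(g_i)$. Let $g_0$ be the gadget of the initial call. For $i\ge1$, call $g\in E_{i-1}$ eligible if $d_l(g)=V$ for all $l>i$ and at most $d_i(g)$ signatures occur in $G_i(g)$. The gadget $g_{i-1}$ is eligible. Let $g_i$ be eligible with $e=d_i(g_i)$ minimal. Then $e\ge1$.

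Every $g\in E_i$ has $d_i(g)=e$, so $g^{(i)}$ exists. By minimality it is not eligible, so at least $e$ signatures occur in $G_i(g^{(i)})$. This set is contained in $G_i(g_i)\subseteq E_{i-1}$, and $G_i(g_i)$ has at most $e$ signatures. Thus the two sets have the same signatures, among them that of $g$. This proves the claim.

\medskip
We show by induction on $i$ that for all $g\in E_i$ and $S\subseteq\{1,\dots,i\}$ there is a branch $(u_0,\dots,u_r)$ of $\tree(g)$ with the following properties. It consists of gadget positions, it agrees with $g$ from index $i$ on, it has the labels $\lambda(g)$, and $u_{l-1},u_l$ belong to different gadgets exactly for $l\in S$. For $i=0$ take $g$. If $i\notin S$, apply the induction hypothesis to $g\in E_{i-1}$. If $i\in S$, apply it to the partner of $g$ and $S\setminus\{i\}$, and use $(*)$.

Finally take $g\in E_r$, and let $S$ consist first of the even and then of the odd numbers in $[r]$. We obtain tuples of kinds $0$ and $1$ with equal tables and equal labels. The decoder is wrong on one of them.
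\end{proof}

\begin{lemma}\label{lem:step}
Let $\pi$ be a pattern for $k$-tuples that consists of an entry $m$ followed by a pattern $\pi'$ with smaller entries. Let $R=R_{\pi'}(W^2)$, $y=(W+1)(2R+1)$ and $n=(2C)^{y^k}$. Then every $(n,W)$-decoder for $\pi$ is defeated by a string with at most $\log n$ nonzero letters.
\end{lemma}

\begin{proof}
Let $D$ be a decoder. We choose $y$ positions from right to left, starting with all of $[n]$ as candidates. In each step we choose the largest candidate. We then classify the remaining candidates $v$ by the tables of the tuples $v\bar u$, where $\bar u$ ranges over the increasing $(k-1)$-tuples of chosen positions, and keep a largest class. A step divides the number of candidates by at most $(2C)^{y^{k-1}}$, so $y$ steps are possible. On the chosen positions, the table of a tuple does not depend on its first entry.

Divide these positions into $W+1$ consecutive groups, and name the elements of group $j$
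\[
o_j<v_{j,1}<u_{j,1}<\dots<v_{j,R}<u_{j,R}.
\]
Define an $(R,W^2)$-decoder $D_j$ for $\pi'$, whose labels are pairs, as follows. On the positions $i_1<\dots<i_{k-1}$ with labels $(\omega_1',\omega_1),\dots,(\omega_{k-1}',\omega_{k-1})$ it returns
\[
1-D\bigl((v_{j,i_1},u_{j,i_1},\dots,u_{j,i_{k-1}}),\,(\omega_1',\omega_1,\dots,\omega_{k-1})\bigr).
\]
Let $B_j$ defeat $D_j$. Let $B$ have the letter $B_j[i]$ at $v_{j,i}$, the letter $m$ at each $o_j$, and zeros elsewhere. It has at most $y\le\log n$ nonzero letters.

Given a labeling $\lambda$ of $B$, label position $i$ of $B_j$ by $(\lambda(v_{j,i}),\lambda(u_{j,i}))$. An error of $D_j$ yields a tuple $\bar u_j$ in group $j$ of some kind $\beta_j$ with respect to $\pi'$, such that $D$ does not return $1-\beta_j$ on $v_j\bar u_j$. Here $v_j$ is the chosen position immediately before the first entry of $\bar u_j$. If some $\beta_j$ is $1$, then $v_j\bar u_j$ has kind $0$ with respect to $\pi$, and $D$ is wrong on it. Otherwise $D$ returns $0$ on all the tuples $v_j\bar u_j$. Choose $i<j$ with $\lambda(v_i)=\lambda(v_j)$. The tuple $v_i\bar u_j$ has the same table and labels as $v_j\bar u_j$. Its first gap contains $o_j$, so it has kind $1$, and $D$ is wrong on it.
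\end{proof}

For the empty pattern, with alphabet $\{0\}$, every position has both kinds, so $R=1$. One application of Lemma~\ref{lem:step} leads from there to $\pi^1$. For $m\ge2$, we reach $\pi^m$ from Lemma~\ref{lem:base} by $m-1$ applications. This gives the following.

\begin{lemma}\label{lem:decoder}
For fixed $m\ge1$ and all $W\ge2$ there is an $n_0\ge W$ with $\log^{(m)}n_0\le W^{O(1)}$ such that every $(n_0,W)$-decoder for $\pi^m$ is defeated by a string with at most $\log n_0$ nonzero letters.
\end{lemma}

To mislead a learner, we need many tuples whose kinds can be changed independently and unnoticed. Simply concatenating hard strings is not enough, because the annotation of one part may describe another. We use the following result instead. A class of partial functions from $X$ to $\{0,1\}$ \emph{shatters} $Y\subseteq X$ if every total function $Y\to\{0,1\}$ is the restriction of one of its members.

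\begin{lemma}[\citealp{AHHM21}]\label{lem:partial}
If a class $\mathcal H$ of partial functions on a finite set $X$ shatters no set of size $d$, then some set of at most $2^{d\log^2(|X|+1)}$ total functions contains an extension of every member of $\mathcal H$.
\end{lemma}

\begin{proof}
We recall the argument. To extend $H\in\mathcal H$, go through $X$ in a fixed order and maintain a subclass containing $H$, initially $\mathcal H$. At $z\in X$, consider its members with value $0$ and its members with value $1$. Predict the value whose part shatters more sets, breaking ties in a fixed way. If $H(z)$ is the opposite value, record a mistake, use $H(z)$, and pass to the corresponding part. Otherwise use the prediction.

A set shattered by both parts is shattered by the subclass both with and without $z$. Hence every mistake at least halves the number of shattered sets, which is initially at most $(|X|+1)^d$. So there are at most $d\log(|X|+1)$ mistakes, and their locations determine the extension.
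\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the learner uses at most $\ell'$ parameters. Up to equivalence, its formulas come from a finite set $\Psi$. Each of them is recognized by a deterministic automaton with at most $Q$ states that reads strings in which the values of the variables are marked. Put
\[
K=|\Psi|\cdot Q\cdot2^Q,\qquad t=2K(2\ell'+1).
\]
Let $\rho$ bound the radius for strings of length $n$ and training sets of size $t$. We may assume that $\rho$ exceeds any given constant. The \emph{window} of a position lists the letters and bits within distance $\rho$, padded at the ends of the string. We regard windows as labels from $[W]$, where $W=(2m+3)^{2\rho+1}$.

Take $n_0$ from Lemma~\ref{lem:decoder}, and let $\mathcal P$ be the set of strings of length $n_0$ with at most $\log n_0$ nonzero letters. Then $\log|\mathcal P|=O(\log^2n_0)$. Let $Z=(n_0W)^k$ and $N=(|\mathcal P|Z)^2$. We show that $n<Nn_0$. This gives $\log n=O(\log^2n_0)$, and thus $\log^{(m+1)}n=O(\log W)=O(\rho)$, as required.

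Assume $n\ge Nn_0$. Consider the strings $B=P_1\cdots P_N0\cdots0$ of length $n$ with $P_i\in\mathcal P$, and call the $N$ intervals occupied by the $P_i$ \emph{sites}. Let $X$ be the set of pairs $(\bar u,\omega)$ where $\bar u$ is an increasing $k$-tuple within one site and $\omega\in[W]^k$. Each site contributes at most $Z$ pairs. Define $H_B(\bar u,\omega)=\beta$ if in $B$ the tuple $\bar u$ has kind $\beta$ and windows $\omega$, and leave $H_B$ undefined elsewhere.

A total function on $X$ is an $(n_0,W)$-decoder on each site, and some member of $\mathcal P$ defeats this decoder. The function therefore extends $H_B$ for at most a fraction $(1-1/|\mathcal P|)^N\le2^{-|\mathcal P|Z^2}$ of the strings $B$. Since $Z$ is large, $tZ\log^2(NZ+1)<|\mathcal P|Z^2$. By Lemma~\ref{lem:partial}, the functions $H_B$ shatter a set of size $tZ$. This set contains pairs $(\bar u_1,\omega_1),\dots,(\bar u_t,\omega_t)$ from $t$ different sites, which we number from left to right. For each $\tau\in\{0,1\}^t$ fix a string $B_\tau$ in which every $\bar u_i$ has kind $\tau_i$ and windows $\omega_i$.

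For $p\in[t]$, the formula $\phi_m$ with the first entry of $\bar u_p$ as its parameter classifies these tuples in $B_\tau$ by the vector
\[
\sigma=\tau\oplus1^p0^{t-p}.
\]
So $T_\sigma=\{(\bar u_i,\sigma_i)\mid i\in[t]\}$ is $\phi_m$-consistent over $B_\tau$. The learner reads nothing outside the windows, and these are the same in all $B_\tau$. Its output therefore depends only on $\sigma$.

Divide $[t]$ into groups of $2K$ consecutive indices. The \emph{span} of a group is the smallest interval containing the sites of its tuples. Call $(\tau,p)$ a \emph{hit} if the output for $\tau\oplus1^p0^{t-p}$ has a parameter in the span of the group of $p$. Each $\sigma$ arises from exactly $t$ pairs $(\tau,p)$, one for each $p$, and at most $2K\ell'<t/2$ of them are hits. Thus fewer than half of all pairs are hits.

On the other hand, fix $\tau$ and a group, and consider a hypothesis with no parameter in its span. Its values in $B_\tau$ on the tuples of the group are determined by its formula, the state in which the automaton enters the span, and the set of states from which the part after the span is accepted. This leaves at most $K$ possibilities. The $2K$ indices $p$ of the group require $2K$ different classifications of these tuples. So at least $K$ of them give hits, and at least half of all pairs are hits. This is a contradiction.
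\end{proof}

The same proof applies to annotations with $w\ge1$ bits per position. It then shows that $w(\rho+1)=\Omega(\log^{(m+1)}n)$.

\section{Matching Upper Bounds}

\begin{theorem}\label{thm:upper}
For $m\ge2$, the formula $\phi_m$ has an annotation learner with annotation time $O(n)$, radius $O(\log^{(m+1)}n)$, and learning time $O(|T|\log^{(m+1)}n)$.
\end{theorem}

The learner will only look at positive examples. These are known to have one of the two kinds, and the task is to find out which. We state this task in a form suitable for induction on $m$. In this section $s=3m-4$ and $\pi_i=\max\{m-i,1\}$.

An \emph{$m$-nest} in $[0,n]$ is a sequence $J$ of integers
\[
0\le a^m\le\dots\le a^1<b^1\le\dots\le b^m\le n .
\]
We abbreviate $a=a^1$, $b=b^1$ and $h=\delta(a,b)$, and we add the subscript $i$ when the nest is called $J_i$. An \emph{$m$-configuration of kind $\beta$} in $[0,n]$ consists of integers $0\le x_0\le\dots\le x_s$ and $m$-nests $J_1,\dots,J_s$ in $[0,n]$ with $a_i\le x_i\le b_i$, subject to the following conditions.
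\begin{itemize}\itemsep0pt
\item[(K0)] If $\beta=0$, then $a_1\le x_0$. If $\beta=1$, then $x_0\le a_1^m$.
\item[(K1)] If $1\le i<s$ and $i\equiv\beta\pmod2$, then $J_i=J_{i+1}$.
\item[(K2)] If $1\le i<s$ and $i\not\equiv\beta\pmod2$, then $b_i^{\pi_i}\le a_{i+1}^{\pi_i}$, and $J_i$ and $J_{i+1}$ have the same entries $a^d,b^d$ for all $d>\pi_i$.
\end{itemize}
A position $u$ of a string has a nest in $[0,n+1]$: let $a^d$ be the last position $\le u$ and $b^d$ the first position $>u$ with a letter $\ge d$, with default values $0$ and $n+1$. A tuple of kind $\beta$ and the nests of its entries form a configuration of kind $\beta$.

\begin{lemma}\label{lem:code}
Let $m\ge2$. To every $m$-nest $J$ in $[0,n]$ and every $x\in[a,b]$ one can assign, in constant time, a code $c_{m,n}(J,x)$ of $O(\log^{(m+1)}n)$ bits with the following property. The kind of any $m$-configuration in $[0,n]$ can be computed in constant time from $n$, the numbers $x_0,\dots,x_s$, and the codes $c_{m,n}(J_i,x_i)$.
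\end{lemma}

\begin{proof}
Let $L=\delta(0,n)=O(\log n)$. A nest $J$ determines two nondecreasing maps into $[0,L]$,
\[
f(u)=\delta(a^m,u)\quad(u\ge a^m),\qquad g(u)=L-\delta(u,b^{m-1})\quad(u\le b^{m-1}).
\]
Call $J$ \emph{left-long} if $\delta(a^m,a)<h$. Then $f(a)<f(b)$, so dropping $a^m,b^m$ and applying $f$ to the other entries gives an $(m-1)$-nest $f(J)$ in $[0,L]$. Call $J$ \emph{right-long} if $\delta(b,b^{m-1})<h$. Then we obtain an $(m-1)$-nest $g(J)$ in the same way. By (D2), a point $x\in[a,b]$ is either \emph{early}, meaning $\delta(a,x)<\delta(x,b)=h$, or \emph{late}, meaning $\delta(x,b)<\delta(a,x)=h$. Points to the right of a late point are late.

The code records whether $x$ is early, whether $J$ is left-long, and whether $J$ is right-long. For $m=2$ it also contains the numbers
\[
\kappa=\delta\bigl(f(a),f(b)\bigr),\qquad\kappa'=\delta\bigl(h,f(b)\bigr).
\]
They are at most $\delta(0,L)$ and thus take $O(\log^{(3)}n)$ bits. For $m\ge3$ the code contains $c_{m-1,L}(f(J),f(x))$ if $J$ is left-long, and $c_{m-1,L}(g(J),g(x))$ if $J$ is right-long. The bound on its length follows by induction.

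The decoding algorithm repeatedly tests a condition that is implied by one of the kinds. If the test fails, it returns the other kind. We express this by saying that we \emph{may assume} the condition. For each $i$ with $1\le i<s$, one kind implies $J_i=J_{i+1}$. So we may assume that all nests agree on being left-long and on being right-long, that they agree on $\kappa$ and $\kappa'$ if $m=2$, and that $x_{i+1}$ is late whenever $x_i$ is.

Since $\pi_i<m$ for $i\ge1$, all nests have the same entry $a^m$ and the same map $f$. Put $d_0=\delta(x_0,x_1)$ and $d_1=\delta(x_1,x_2)$. The first three points are arranged as follows:
\begin{align*}
\text{kind }0:&\quad a^m\le a_1\le x_0\le x_1\le b_1\le b_1^{m-1}\le a_2^{m-1}\le a_2\le x_2,\\
\text{kind }1:&\quad x_0\le a^m\le a_1\le x_1\le x_2\le b_1\quad\text{and}\quad J_1=J_2.
\end{align*}

\noindent\textit{Case 1: $x_1$ is early.}
Kind $0$ implies $d_0<h_1\le d_1$, so we may assume $d_0<d_1$. Kind $1$ now implies $\delta(a^m,a_1)\le d_0<d_1\le h_1$, so we may assume that all nests are left-long. It follows that $f(x_1)<d_1$. Indeed, for kind $1$ we have $f(x_1)\le d_0$, and for kind $0$ we have $f(x_1)<h_1\le d_1$ because $J_1$ is left-long and $x_1$ is early. Consequently
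\[
f(x_i)=\delta(x_1,x_i)=\delta(x_0,x_i)\qquad\text{for }i\ge2 .
\]
The algorithm can thus compute these values without knowing $a^m$. Put $x_i'=\delta(x_0,x_{i+1})$ for $0\le i<s$. Then
\begin{equation}\label{eq:first}
f(a_2)\le x_0'\ \text{ for kind }1,\qquad x_0'\le f(b_1)\le f(a_2^{m-1})\ \text{ for kind }0.
\end{equation}

If $m\ge3$, then $x_0',\dots,x_{s-3}'$ and the nests $J_i'=f(J_{i+1})$ form an $(m-1)$-configuration of kind $1-\beta$ in $[0,L]$. Condition (K0) is \eqref{eq:first}, and (K1) and (K2) are preserved because $f$ is nondecreasing. The codes of this configuration are part of the given ones, so we recurse.

If $m=2$, then kind $1$ gives $f(a_2)\le x_0'\le x_1'\le f(b_2)$, and hence $\delta(x_0',x_1')\le\kappa$. Kind $0$ gives $x_0'\le f(b_1)\le f(a_2)\le x_1'$. Applying (D3) to $f(a_1)<f(b_1)\le f(a_2)<f(b_2)$, we get $\delta(x_0',x_1')>\kappa$. So one comparison determines the kind.

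\medskip
\noindent\textit{Case 2: $x_1$ is late.}
Then $x_1,\dots,x_s$ are all late. Kind $1$ implies $d_1<h_1\le d_0$, so we may assume $d_1<d_0$. Kind $0$ now implies $\delta(b_1,b_1^{m-1})\le d_1<d_0\le h_1$, so we may assume that all nests are right-long.

Let $m\ge3$. Since $\pi_i<m-1$ for $i\ge2$, the nests $J_2,\dots,J_s$ have the same entry $b^{m-1}$ and the same map $g$. As $x_s$ is late and $J_s$ is right-long, $\delta(x_s,b^{m-1})<h_s=\delta(a_s,x_s)$. One of the indices $s-2,s-1$ falls under (K2) and the other under (K1), so $x_{s-2}\le a_s$. Therefore
\[
g(x_i)=L-\delta(x_i,x_s)\qquad\text{for }i\le s-2,
\]
and the algorithm can compute $x_i'=g(x_{i+1})$ for $0\le i\le s-3$. Together with the nests $J_i'=g(J_{i+1})$, these numbers form an $(m-1)$-configuration of kind $1-\beta$ in $[0,L]$. Here (K0) follows from $a_2\le x_1$ for kind $1$, and from $x_1\le a_2^{m-1}$ for kind $0$. Again we recurse.

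Finally let $m=2$, and put $H=f(b_1)$. Since $x_1$ is late, $H=\delta(a^m,x_1)$. Kind $1$ gives $d_1<h_1\le H\le d_0$, and hence $\delta(d_1,d_0)\ge\kappa'$. For kind $0$, since $x_2$ is late,
\[
h_2=\delta(a_2,x_2)\le d_1<d_0\le h_1\le H .
\]
Moreover $\delta(b_1,a_2)\le d_1$, so $f(b_2)=H$. Thus $\delta(h_2,H)=\kappa'=\delta(h_1,H)$, and (D2) yields $\delta(h_2,h_1)<\kappa'$. Hence $\delta(d_1,d_0)<\kappa'$, and again one comparison determines the kind.
\end{proof}

To store codes with one bit per position, we cut the string into \emph{segments} of some length $w$, where the last segment absorbs the remainder. The bits of a segment hold a record of length $w$. The learner knows the segment boundaries from $n$. If $n<w$, it reads the whole string.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The record of a segment consists of the codes $c_{m,n+1}$ of its first and its last position, each with its nest. Thus $w=O(\log^{(m+1)}n)$. All nests can be found in two passes over the string, so the annotation takes time $O(n)$.

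Let $(u_0,\dots,u_s)$ be a positive example. To find its kind, it suffices to know for a single $i$ whether $\mu(u_i,u_{i+1})=0$. The learner reads the segments containing the $u_i$. It is done if two entries share a segment or if it sees a nonzero letter in one of the gaps $(u_i,u_{i+1}]$. Otherwise it moves $u_0,\dots,u_{s-1}$ to the last positions of their segments, and $u_s$ to the first position of its segment. This changes none of the values $\mu(u_i,u_{i+1})$. The codes of the new entries are stored, so Lemma~\ref{lem:code} gives the kind.

Let $v_0$ be the largest first entry of a positive example of kind $0$, and let $v_1$ be the smallest first entry of a positive example of kind $1$. The learner returns
\[
\bigl(\alpha_0(\bar x)\wedge x_0\le v_0\bigr)\vee\bigl(\alpha_1(\bar x)\wedge x_0\ge v_1\bigr),
\]
omitting a disjunct if there is no positive example of that kind. This hypothesis accepts all positive examples. If $v$ is a consistent parameter for $\phi_m$, then $v_0\le v<v_1$. So the hypothesis implies $\phi_m(\bar x\smid v)$ and rejects all negative examples.
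\end{proof}

\section{Annotations for Arbitrary Formulas}

\begin{theorem}\label{thm:general}
Every MSO formula has an annotation learner with annotation time $O(n)$, radius $O(\log\log n)$, and learning time $O(|T|\log\log n)+|T|^{O(1)}$. For unary formulas, radius $O(1)$ and learning time $O(|T|\log|T|)$ suffice.
\end{theorem}

We use two standard tools. The first is the composition theorem for MSO \citep[see][]{Mak04}. The map $\eta_q$ sending a string to its MSO type of quantifier rank $q$ is a morphism into a finite monoid. A tuple $\bar z$ of positions cuts the rest of a string into \emph{pieces}. Fix the letters at $\bar z$ and the relative order of the entries of $\bar z\bar u$. Then the rank-$q$ type of $\bar z\bar u$ determines, and is determined by, the rank-$q$ types of the pieces, each with the entries of $\bar u$ that it contains.

The second tool is the factorization theorem of \citet{Sim90}, in the form stated by \citet{GLR17}. For a fixed morphism $\eta$ into a finite monoid $M$, one can compute in linear time an ordered tree of height at most $3|M|$ whose leaves are the positions of $B$, with the following property. If a node has more than two children, then the factors below the node and below each of its children all have the same idempotent value under $\eta$. We identify a node with the interval of positions below it.

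\begin{lemma}\label{lem:infix}
For every morphism $\eta$ into a finite monoid there is an annotation, computable in time $O(n)$, with the following property. The values under $\eta$ of the prefix before a position $u$, of the suffix after $u$, and of the factor strictly between positions $u<v$ can be computed in time $O(\log\log n)$ by local access from these positions.
\end{lemma}

\begin{proof}
Fix a factorization tree. The \emph{profile} of a position $u$ consists of $B[u]$ and the following data for each node $\nu$ on the path from the root to $u$: the value of $\nu$, the values of the parts of $\nu$ strictly before and strictly after $u$, and the parity of the index of $\nu$ among its siblings. The number of profiles is bounded by a constant.

For $u<v$, let $\nu$ be their lowest common ancestor, and let $\nu_u,\nu_v$ be the children of $\nu$ containing them. Let $e$ be the value of $\nu$, let $p$ be the value of the part of $\nu_u$ after $u$, and let $p'$ be the value of the part of $\nu_v$ before $v$. The factor between $u$ and $v$ has value $pp'$ if $\nu_u$ and $\nu_v$ are adjacent, and $pep'$ otherwise. So this value is determined by the two profiles and by the \emph{relation} of $u$ and $v$, by which we mean the depth of $\nu$ and whether $\nu_u,\nu_v$ are adjacent.

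Write $\delta(I)=\delta(a,b)$ for an interval $I=[a,b]$. If $I\ni u$ and $I'\ni v$ are equal or disjoint, then (D3) shows that
\begin{equation}\label{eq:name}
I=I'\iff\delta(I)=\delta(I')\ge\delta(u,v).
\end{equation}
The \emph{label} of $u$ consists of its profile and, for each node on its path, the $\delta$-values of three intervals: the node itself, its union with the next sibling, and its union with the previous sibling, where these exist. A label has $O(\log\log n)$ bits.

Nodes of the same depth are equal or disjoint, so \eqref{eq:name} gives the depth of $\nu$. If the indices of $\nu_u$ and $\nu_v$ have the same parity, these nodes are not adjacent. Otherwise, compare the union of $\nu_u$ and its next sibling with the union of $\nu_v$ and its previous sibling. The two intervals are equal if $\nu_u,\nu_v$ are adjacent and disjoint if they are not, so \eqref{eq:name} applies again. Thus $u$, $v$ and their labels determine the value between them. The values of the prefix and the suffix are part of the profile.

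Use segments whose length is that of a label, and store in each segment the label of its first position. Any factor, prefix or suffix consists of $O(\log\log n)$ letters next to the given positions and a possibly empty remainder whose value is determined by stored labels nearby.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\phi(\bar x\smid\bar y)$ have quantifier rank $q$ and $\ell$ parameters. Assume $T\ne\emptyset$, and let $P$ be the set of positions occurring in $T$. We first show that some consistent hypothesis has quantifier rank at most $q+\ell$ and at most $2\ell$ parameters, all from $P$.

Let $\bar v$ be consistent with $\phi$ and $T$. For each $v_i$, take the largest element of $P$ that is at most $v_i$ and the smallest one that is at least $v_i$, where they exist. Let $\bar z$ list these positions, and let $\theta$ be a formula of rank $q$ that defines the rank-$q$ type of $\bar z\bar v$. No piece cut out by $\bar z$ contains both an entry of $\bar v$ and an element of $P$. By composition, if $B\models\theta(\bar z,\bar v')$ and $\bar u$ is a tuple over $P$, then $\bar z\bar u\bar v$ and $\bar z\bar u\bar v'$ have the same rank-$q$ type. Hence the hypothesis
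\[
\exists\bar y\,\bigl(\theta(\bar z,\bar y)\wedge\phi(\bar x\smid\bar y)\bigr)
\]
agrees with $T$.

We use the annotation of Lemma~\ref{lem:infix} for $\eta_{q+\ell}$. The learner sorts $P$ and computes the values of all pieces cut out by $P$. By composition, it can now evaluate formulas of rank $q+\ell$ on tuples over $P$ without further access to the string. It tries the finitely many formulas with all parameter tuples of length at most $2\ell$ over $P$, and returns a hypothesis that agrees with $T$.

Now let $\phi$ be unary. Let $\Gamma$ be the finite set of profiles for $\eta_q$. For fixed $v$, the relation of $u$ and $v$ changes only a bounded number of times as $u$ runs through the string. By composition, there is therefore a constant $c$ such that the coloring $[n]\to\Gamma$ by profiles is \emph{good} in the following sense: for every $\bar v$, the string splits into at most $c$ intervals on each of which the truth of $\phi(u\smid\bar v)$ depends only on the color of $u$.

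Goodness can be expressed in MSO. So the lexicographically least good coloring is defined by MSO formulas $\theta_\gamma(x)$, for $\gamma\in\Gamma$, of some fixed rank $q'$. The color of a position in this coloring is determined by its letter and by the values of its prefix and suffix under $\eta_{q'}$. We use segments of constant length and store these two values for the first position of each segment. The learner then finds the color of each example with constant radius. It sorts the examples of each color $\gamma$. For each maximal run of positive examples among them, say from $v$ to $v'$, it forms $\theta_\gamma(x)\wedge v\le x\le v'$. There are at most $c|\Gamma|$ runs in total, and the disjunction of these formulas agrees with $T$.
\end{proof}

\section{Conclusions}

For model learning on strings, the index can be replaced by one bit per position. The price is a walk of length $O(\log\log n)$ around each example. For every $j\ge2$, the formula $\phi_{j-1}$ has optimal radius $\Theta(\log^{(j)}n)$.

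We do not know whether these functions and the constants are the only optimal radii of MSO formulas, or whether the optimal radius can be computed from the formula. It would also be interesting to find the least arity at which $\Theta(\log^{(j)}n)$ occurs.

\end{document}
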